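\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\OP}{O_{\Pro}}
\newcommand{\oP}{o_{\Pro}}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Prop}[The]{Proposition}
\newtheorem{Rmk}[The]{Remark}
\newtheorem{Ass}{Assumption}

\begin{document}

\title{Parametric change point estimation when the data trigger the change: sharp rates, minimax risk and limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
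\maketitle

\begin{abstract}
We study the estimation of a single change point in an exponential family when its location may depend on the data. The size $\rho$ of the change tends to zero and $N=n\rho^2\to\infty$. Milbradt (2022) stated that the classical rate $\rho^{-2}$ and the classical limit law persist in this setting. We show that both can fail, already for stopping times, and find the sharp results that replace them. In units of $\rho^{-2}\log N$, the worst-case error of the maximum likelihood estimator is $8$, the minimax error over all data-dependent change points is $4$, and the minimax error over stopping times is $1$. We compute the limiting minimax probability of success and, for stopping times, its transition profile. We give confidence intervals whose endpoints are optimal up to order $\rho^{-2}$, and we determine exactly how long a lag between trigger and change restores the classical law. For a change triggered by a first passage, the limit law involves a Bessel process.
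\end{abstract}

\section{Introduction}

Dating a structural break is a basic task in statistics and econometrics. For a sample of size $n$ with one change at a deterministic time $k^*$, the theory goes back to Hinkley \cite{H70} and is presented in Cs\"org\H{o} and Horv\'ath \cite{CH97}. Let $\rho^2/2$ be the Kullback--Leibler divergence between the two regimes, and suppose that $\rho\to0$ and $N:=n\rho^2\to\infty$. For a change in the middle of the sample, the (trimmed) maximum likelihood estimator satisfies
\begin{equation}\label{classical}
\rho^2(\hat k_n-k^*)\Rightarrow V:=\argmax_{u\in\R}\{W(u)-|u|/2\},
\end{equation}
where $W$ is a two-sided Brownian motion. Likelihood-based confidence sets are treated by Siegmund \cite{S88}, and optimal localization by Verzelen et al.\ \cite{V23}. Recent work covers distribution-free confidence sets \cite{HR26}, inference after a sequential alarm \cite{SR25} and adversarial contamination \cite{LY21}. In these papers the change point is fixed before the data are generated.

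In applications the data often cause the change, for instance when a price reaches a limit. In sequential detection this is well understood: Ritov \cite{R90} and Moustakides \cite{M08} showed that change times which depend on the past lead to the criterion of Lorden \cite{L71}. For the retrospective problem, the closest work we know is that of Milbradt \cite{M22}, motivated by intraday electricity markets. For normal observations, its Theorem 4.5 is a functional limit theorem for the likelihood ratio statistic, indexed by both the candidate and the true location. From there, its Theorems 4.10 and 4.12 assert the rate $\rho^{-2}$ and the law \eqref{classical} for every random change point in the middle of the sample.

That limit theorem describes the statistic on the scale $\sqrt N$, whereas the estimator is decided on the scale $1$. We extend it to general exponential families and add an expansion with error $o(1)$ that holds for all true locations simultaneously (Theorem \ref{th:limit}). It turns out that Theorems 4.10 and 4.12 of \cite{M22} are false in the stated generality. With $h:=\log N$, we prove the following.
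\begin{itemize}
\item The largest error of $\hat k_n$ over all true locations is $(8+\oP(1))h/\rho^2$, and a stopping time attains it (Theorem \ref{th:rate}).
\item No estimator avoids the logarithm. The minimax probability of locating the change within $ch/\rho^2$ tends to $1/\lceil 1/c\rceil$ over stopping times and to $1/\lceil 4/c\rceil$ over all random times, away from the jumps of these functions. For stopping times we also find the exact profile of each jump (Theorem \ref{th:minimax}).
\item Suppose the change follows its trigger with a lag. Then \eqref{classical} holds for all triggers if and only if the lag exceeds an explicit threshold, asymptotic to $2h/\rho^2$, by an amount of larger order than $\sqrt h/\rho^2$ (Theorem \ref{th:lag}).
\item A confidence interval that is valid for all stopping times must typically reach from the change to the time at which a CUSUM rule \cite{P54} with threshold $h$ would detect it. This holds even when the change is in fact exogenous. We construct an interval that does not reach essentially further (Theorem \ref{th:ci}).
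\item For the first passage time used in the simulations of \cite{M22}, the rate $\rho^{-2}$ survives, but the limit law in general differs from \eqref{classical} (Theorem \ref{th:bessel}).
\end{itemize}

The logarithm comes from long atypical stretches in an iid sequence, as in the Erd\H{o}s--R\'enyi law \cite{ER70}. The main point in the lower bounds is that a stopping time can wait for such a stretch and leave no statistical trace in the rest of the sample. Our construction is a finite-horizon relative of extra head schemes \cite{HP05}, and its analysis uses the truncated second moment argument known from channel resolvability \cite{HV93}.

\medskip\noindent\textbf{Structure of this paper:} Section 2 sets up the model. Section 3 studies how far a sequence without a change can imitate one with a change. Section 4 contains the main results, and Section 5 treats first passage times.

\medskip\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and ``whp'' for ``with probability tending to one''. The constants $C,c_0>0$ do not depend on $n$ and may change from line to line. A \emph{window} is a set of consecutive integers. Dependence on $n$ is often suppressed, and $n$ is taken large.

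\section{Setup}

Consider the densities $f(x;\theta)=\exp(\theta^TT(x)-A(\theta))$, $\theta\in\Theta\subset\R^d$, with respect to a $\sigma$-finite measure. The following assumption is in force throughout.

\begin{Ass}
The parameters $\theta_1=\theta_1(n)$ and $\theta_2=\theta_2(n)$ converge to an interior point $\theta_A$ of $\Theta$, the matrix $\Sigma:=A''(\theta_A)$ is positive definite, and $n\|\theta_1-\theta_2\|^2\to\infty$.
\end{Ass}

For each $n$, let $\mathbf X=(X_{1,i},X_{2,i})_{i\ge1}$ be iid pairs with $X_{l,i}\sim f(\cdot\,;\theta_l)$. The coordinates of a pair may be independent, as in \cite[Section 4]{M22}, or coupled in any way. If the change occurs at $k^*$, we observe $X^{k^*}=(X_1,\dots,X_n)$, where
\[X_i=X_{1,i}\quad(i\le k^*),\qquad X_i=X_{2,i}\quad(i>k^*).\]
Let $\F_0$ be generated by a uniform variable $\zeta_0$ on $(0,1)$ that is independent of $\mathbf X$, and let $\F_k$ be generated by $\F_0$ and the first $k$ pairs. Fix a known $\gamma\in(0,1/2)$ and put
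\[K_n:=[\gamma n,(1-\gamma)n]\cap\N,\qquad J_n:=[\gamma n/2,(1-\gamma/2)n]\cap\N.\]
Let $\cA_n$ be the class of all $\F_\infty$-measurable $k^*$ with values in $K_n$, and let $\cT_n\subset\cA_n$ be the class of stopping times. Estimators and confidence sets are functions of $X^{k^*}$ and, possibly, of a randomization independent of $\F_\infty$.

Put $\tau_l:=A'(\theta_l)=\E[T(X_{l,1})]$. The Kullback--Leibler and Bhattacharyya divergences are
\[D(\theta,\vartheta):=A(\vartheta)-A(\theta)-(\vartheta-\theta)^TA'(\theta),\qquad
\beta(\theta,\vartheta):=\tfrac{A(\theta)+A(\vartheta)}2-A\big(\tfrac{\theta+\vartheta}2\big).\]
As $\theta,\vartheta\to\theta_A$, they are asymptotic to $\frac12$ and $\frac18$ times $(\theta-\vartheta)^T\Sigma(\theta-\vartheta)$, and their gradients are $O(\|\theta-\vartheta\|)$. We set
\[\rho^2:=2D(\theta_2,\theta_1),\quad \beta:=\beta(\theta_1,\theta_2),\quad N:=n\rho^2,\quad h:=\log N,\quad w:=\lceil h^2/\rho^2\rceil.\]
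Thus $\beta\sim\rho^2/8$ and $w=o(n)$. In the notation of \cite{M22}, $\rho^2\sim\sigma_A^2\delta^2$. Let $\xi:=\log(f(\cdot\,;\theta_1)/f(\cdot\,;\theta_2))$ and $\xi_{l,i}:=\xi(X_{l,i})$. Since $\xi_{l,i}-\E[\xi_{l,i}]=(\theta_1-\theta_2)^T(T(X_{l,i})-\tau_l)$, we have
\begin{equation}\label{moments}
\E[\xi_{1,i}]=D(\theta_1,\theta_2)\sim\tfrac{\rho^2}2,\quad \E[\xi_{2,i}]=-\tfrac{\rho^2}2,\quad \mathrm{Var}[\xi_{l,i}]\sim\rho^2,\quad \E[\xi_{l,i}^4]=O(\rho^4).
\end{equation}
Hence the central limit theorem and Donsker's theorem apply to these triangular arrays.

Let $B_n(k)$ and $B_n^*(k)$ be the averages of $T(X_i)$ over $i\le k$ and over $k<i\le n$, and let $H(x):=\sup_{\theta\in\Theta}\{\theta^Tx-A(\theta)\}$. Near $A'(\theta_A)$, the function $H$ is smooth and the supremum is attained at $H'(x)=(A')^{-1}(x)$. The log-likelihood ratio and its counterpart for known parameters are
\[S_n(k):=kH(B_n(k))+(n-k)H(B_n^*(k))-nH(B_n(n)),\qquad L_n(k):=\sum_{i\le k}\xi(X_i).\]
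The estimator $\hat k_n$ is the smallest maximizer of $S_n$ on $J_n$. To display the true location we write $S_n(k,k^*)$ and $\hat k_n(k^*)$.

The first and the last $\lfloor\gamma n\rfloor$ observations are the same for all $k^*\in K_n$. The maximum likelihood estimators of $\theta_1$ and $\theta_2$ computed from them have error $\OP(n^{-1/2})=\OP(\rho N^{-1/2})$. By the gradient bounds, the resulting plug-in estimators satisfy
\begin{equation}\label{plugin}
|\hat\rho^2/\rho^2-1|+|\hat\beta/\beta-1|+|\hat h-h|=\OP(N^{-1/2}).
\end{equation}
All statistics in this paper are well defined whp and may be given any value otherwise.

\section{Asymptotics under the null}

Each of the sequences $(X_{1,i})$ and $(X_{2,i})$ satisfies the null hypothesis of no change. We first bound their atypical windows, and then show that a stopping time can exploit such windows. The first lemma is a false alarm bound for the CUSUM statistic. Baron and Malov \cite{BM25} obtain related bounds from the same submartingale.

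\begin{Lem}\label{lem:scan}
Let $X_1,\dots,X_m$ be iid with density $f(\cdot\,;\theta)$, let $\vartheta$ be an interior point of $\Theta$, and put $\Lambda_k:=\sum_{i\le k}\log(f(X_i;\vartheta)/f(X_i;\theta))$. Then
\[\Pro\Big[\max_{0\le j\le k\le m}(\Lambda_k-\Lambda_j)\ge x\Big]\le(2+mD(\vartheta,\theta))e^{-x}.\]
\end{Lem}

\begin{proof}
The process $k\mapsto\max_{j\le k}e^{\Lambda_k-\Lambda_j}$ is a submartingale. By time reversal, its final value has the law of $e^{\bar\Lambda}$, where $\bar\Lambda:=\max_{0\le k\le m}\Lambda_k$. By Doob's inequality it suffices to bound $\E[e^{\bar\Lambda}]$. Let $\mathbb Q$ be the law under $\vartheta$. A change of measure at the first passage gives $\Pro[\bar\Lambda\ge y]\le e^{-y}\mathbb Q[\bar\Lambda\ge y]$, so $\E[e^{\bar\Lambda}]\le1+\E_{\mathbb Q}[\bar\Lambda]$. Under $\mathbb Q$, the process $j\mapsto e^{\Lambda_{m-j}-\Lambda_m}$ is a martingale with mean one. Hence $\mathbb Q[\bar\Lambda-\Lambda_m\ge y]\le e^{-y}$ and $\E_{\mathbb Q}[\bar\Lambda]\le1+mD(\vartheta,\theta)$.
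\end{proof}

\begin{Cor}\label{cor:windows}
Let $I$ range over the windows in $\{1,\dots,n\}$.
\begin{enumerate}
\item[i)] Each of the events $\{\min_I\sum_{I}\xi_{1,i}\le-x\}$ and $\{\max_I\sum_{I}\xi_{2,i}\ge x\}$ has probability at most $(\frac12+o(1))e^{h-x}$, uniformly in $x$.
\item[ii)] Whp, $\sum_I\xi_{1,i}>1$ and $\sum_I\xi_{2,i}<-1$ whenever $|I|\ge(h+\sqrt h)/\beta$.
\item[iii)] Whp, $\rho\|\sum_I(T(X_{l,i})-\tau_l)\|\le Ch^{-1/2}\rho^2\max\{|I|,w\}$ for all $I$ and $l=1,2$.
\end{enumerate}
\end{Cor}

\begin{proof}
Part i) is Lemma \ref{lem:scan} with $\{\theta,\vartheta\}=\{\theta_1,\theta_2\}$. For ii), take $x=h+\sqrt h-1/2$ and $\vartheta=\bar\theta:=(\theta_1+\theta_2)/2$, and note that
\begin{equation}\label{mid}
\log\frac{f(\cdot\,;\bar\theta)}{f(\cdot\,;\theta_1)}=\beta-\frac\xi2,\qquad \log\frac{f(\cdot\,;\bar\theta)}{f(\cdot\,;\theta_2)}=\beta+\frac\xi2.
\end{equation}
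For iii), take $x=2h$ and $\vartheta=\theta_l\pm h^{-1/2}\rho\,\mathbf e$, where $\mathbf e$ runs through the coordinate vectors. The summands of $\Lambda_k$ are then $\pm h^{-1/2}\rho\,\mathbf e^T(T(X_{l,i})-\tau_l)-D(\theta_l,\vartheta)$, and $D(\theta_l,\vartheta)\le C\rho^2/h$.
\end{proof}

Next we collect some standard facts on random walks. If $(G_j)$ starts at zero and has independent steps with means at most $-c_0\rho^2$ and variances at most $C\rho^2$, the H\'ajek--R\'enyi inequality gives
\begin{equation}\label{HR}
\Pro[G_j\ge-c_0\rho^2j/2\text{ for some }j\ge u/\rho^2]\le C/u,\qquad u\ge1.
\end{equation}
Lorden's inequality \cite{L70} says that a walk with iid steps of positive mean overshoots any level $x\ge0$ by at most $\E[(G_1^+)^2]/\E[G_1]$ in expectation. For steps $\xi_{1,i}$ or $-\xi_{2,i}$, this bound is $O(1)$.

For $k^*\in\cT_n$, define the post-change walk and its first and last passage times by
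\[Y_j:=-\sum_{i=1}^j\xi_{2,k^*+i},\qquad \nu(x):=\min\{j:Y_j>x\},\qquad\bar\nu(x):=\max\{j:Y_j\le x\}.\]
The walk $Y$ is independent of $\F_{k^*}$, and its law does not depend on $k^*$. Since $e^{-Y_j}$ is a martingale,
\begin{equation}\label{ville}
\Pro[\inf\nolimits_jY_j\le-y]\le e^{-y}.
\end{equation}

\begin{Lem}\label{lem:passage}
Let $x=x_n\to\infty$ and $a=a_n\to\infty$. Then $(\rho^2\nu(x)-2x)/\sqrt{8x}$ and $(\rho^2\bar\nu(x)-2x)/\sqrt{8x}$ are asymptotically standard normal. Moreover, whp both $\nu(x+a)$ and $\bar\nu(x+a)$ are at most $\nu(x)+3a/\rho^2$.
\end{Lem}

\begin{proof}
For $j=\lfloor(2x+z\sqrt{8x})/\rho^2\rfloor$, \eqref{moments} gives $(Y_j-x)/\sqrt{2x}\Rightarrow\mathcal N(z,1)$. By \eqref{ville} and time reversal, $\max_{i\le j}Y_i$ and $\min_{i\ge j}Y_i$ both equal $Y_j+\OP(1)$. So $\Pro[\nu(x)\le j]$ and $\Pro[\bar\nu(x)<j]$ tend to $\Phi(z)$. For the last claim, apply this with level $a$ to the walk restarted at $\nu(x)$.
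\end{proof}

We come to the construction behind all lower bounds. Put $\cU:=[\gamma n,(1-\gamma)n-2w]\cap\N$. Let $\sigma$ be a stopping time of $\mathbf X$ with values in $\{0,\dots,w\}$, and let $g\ge0$ be a function of the first $\sigma$ pairs with $\E[g]=1$. Write $\sigma_u$ and $g_u$ for the same functionals of the pairs after time $u$. Let $\Pro^g$ be the law of $(U,\mathbf X)$ under which $U$ is uniform on $\cU$ and, given $U=u$, the sequence $\mathbf X$ has density $g_u$ with respect to its law under $\Pro$. Thus $\Pro^g$ plants a tilted stretch at a random place.

\begin{Lem}[Finding a stretch instead of planting it]\label{lem:plant}
There is $\kappa\in\cT_n$, with $\min\cU+\min\sigma\le\kappa\le\max\cU+w$, such that for every $B>0$ the total variation distance between the $\Pro$-law of $(\kappa,\mathbf X)$ and the $\Pro^g$-law of $(U+\sigma_U,\mathbf X)$ is at most
\[\E[g\1_{\{g>B\}}]+\big(B\,\E[\sigma]/|\cU|\big)^{1/2}.\]
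In particular, the distance tends to zero if $\Pro^g[\log g_U>h-3\log h]\to0$.
\end{Lem}

\begin{proof}
Put $p_k:=|\cU|^{-1}\sum_{u\in\cU}g_u\1_{\{u+\sigma_u=k\}}$. This is the density of the $\Pro^g$-law of $(U+\sigma_U,\mathbf X)$ with respect to the product of counting measure and the $\Pro$-law of $\mathbf X$. It is $\F_k$-measurable. Hence
\[\kappa:=\min\Big\{k:\sum_{j\le k}p_j\ge\zeta_0\Big\}\wedge(\max\cU+w)\]
is a stopping time with the stated range. Let $\bar g:=\sum_kp_k=|\cU|^{-1}\sum_ug_u$. Given $\mathbf X$, the law of $\kappa$ is obtained from $(p_k)$ by removing mass $\bar g-1$ if $\bar g\ge1$, and by adding mass $1-\bar g$ otherwise. The total variation distance therefore equals $\frac12\E|\bar g-1|$.

Let $g_u':=g_u\1_{\{g_u\le B\}}$. For $u\le v$, the variables $g'_u\1_{\{\sigma_u\le v-u\}}$ and $\1_{\{\sigma_u>v-u\}}$ are $\F_v$-measurable, and so independent of $g_v'$. Consequently,
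\[\mathrm{Cov}(g_u',g_v')=\mathrm{Cov}(g_u'\1_{\{\sigma_u>v-u\}},g_v')\le B\,\Pro[\sigma>v-u].\]
The average of the $g_u'$ thus has variance at most $2B\E[\sigma]/|\cU|$. This gives
\[\E|\bar g-1|\le2\E[g\1_{\{g>B\}}]+(2B\E[\sigma]/|\cU|)^{1/2}.\]
For the last claim take $B=N/h^3$, so that $Bw/|\cU|=O(1/h)$.
\end{proof}

One tilt is of special importance. Let $y_j:=-\sum_{i\le j}\xi_{1,i}$, let $\sigma\le w$ be a stopping time of $(y_j)$, and let $g=e^{y_\sigma}$. Under $\Pro^g$, the variables $X_{1,i}$ with $U<i\le U+\sigma_U$ form a stopped iid sample from $f(\cdot\,;\theta_2)$. The observations $X_{2,i}$, $i>U+\sigma_U$, continue this sample. Therefore
\begin{equation}\label{swap}
\text{the $\Pro^g$-law of }(U,\sigma_U,X^{U+\sigma_U})\text{ is the $\Pro$-law of }(U,\sigma',X^U).
\end{equation}
Here and below, under $\Pro$ the variable $U$ is $\F_0$-measurable and uniform on $\cU$. The time $\sigma'$ is the rule $\sigma$ applied to the post-change walk $Y$ of $k^*=U$.

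\begin{Prop}[A false alarm imitates a change]\label{prop:imitate}
Let $a=a_n\to\infty$ with $a\le h/2$. There is $\kappa\in\cT_n$, $\kappa\le\max\cU+w$, such that the total variation distance between the laws of $(\kappa,X^\kappa)$ and $(U+\nu(h-a),X^U)$ tends to zero.
\end{Prop}

\begin{proof}
Let $\sigma$ be the minimum of $w$ and the first exit time of $(y_j)$ from $[-a,h-a]$. Take $g=e^{y_\sigma}$ and $B=e^{h-a/2}$. Wald's identity and Lorden's inequality give $\E[\sigma]\le(a+C)/D(\theta_1,\theta_2)$, so $B\E[\sigma]/|\cU|\le Cae^{-a/2}$. By Lorden's inequality again,
\[\E[g\1_{\{g>B\}}]=\Pro[Y_{\sigma'}>h-a/2]\le C/a.\]
Finally, $\sigma'=\nu(h-a)$ whp by \eqref{ville} and Lemma \ref{lem:passage}. Now use Lemma \ref{lem:plant} and \eqref{swap}.
\end{proof}

\section{Asymptotics under the alternative}

For deterministic $k^*$, let $\bar B_n(k)$ and $\bar B_n^*(k)$ be the expectations of $B_n(k)$ and $B_n^*(k)$, and put $\Gamma_k:=\sum_{i\le k}(T(X_i)-\E[T(X_i)])$. Following \cite{M22}, let $\mu_n(k,k^*)$ be $S_n(k,k^*)$ with the averages replaced by their expectations, and let
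\[Z_n(k,k^*):=H'(\bar B_n(k))^T\Gamma_k+H'(\bar B_n^*(k))^T(\Gamma_n-\Gamma_k)-H'(\bar B_n(n))^T\Gamma_n\]
be the linear term of the Taylor expansion. Set $Z_n:=0$ if an argument is $0$ or $n$. Define $\varphi(t,\lambda):=(t\wedge\lambda-t\lambda)/(t(1-t))\in[0,1]$ for $0<t<1$, and $\varphi:=0$ for $t\in\{0,1\}$.

\begin{The}[A limit theorem for $S_n$ under the alternative]\label{th:limit}\leavevmode
\begin{enumerate}
\item[i)] We have $S_n-\mu_n-Z_n=\OP(1)$ uniformly on $J_n\times K_n$. If the correlation of $\xi_{1,1}$ and $\xi_{2,1}$ tends to $\chi$, then in the uniform norm on $[0,1]^2$,
\[N^{-1/2}Z_n(\lfloor nt\rfloor,\lfloor n\lambda\rfloor)\Rightarrow Z^*(t,\lambda):=\varphi(t,\lambda)\big(W^\lambda(t)-tW^\lambda(1)\big).\]
Here $W^\lambda(t):=W_1(t\wedge\lambda)+W_2(t)-W_2(t\wedge\lambda)$ for standard Brownian motions $W_1,W_2$ with correlation $\chi$.
\item[ii)] Put $\eta:=N^{-1/4}$. Whp, simultaneously for all $k^*\in K_n$ and $k\in J_n$,
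\begin{align}
|S_n(k)-S_n(k^*)-(L_n(k)-L_n(k^*))|&\le\eta&&\text{if }|k-k^*|\le w,\label{near}\\
S_n(k)-S_n(k^*)&\le-c_0\rho^2|k-k^*|&&\text{if }|k-k^*|>w.\label{far}
\end{align}
\end{enumerate}
\end{The}

\begin{Rmk}
For $\chi=1$, the covariance of $\sigma_AZ^*$ is the one in \cite[Theorem 4.5]{M22}, so part i) removes the normality assumed there. In general, $\mathrm{Cov}(Z^*(\lambda,\lambda),Z^*(\lambda',\lambda'))=\lambda(1-\lambda')(1+(1-\chi)(\lambda'-\lambda))$ for $\lambda\le\lambda'$. For independent sequences, the covariance in \cite{M22} must thus be replaced by that for $\chi=0$.
\end{Rmk}

\begin{proof}[Proof of Theorem \ref{th:limit}]
All estimates below are uniform in $k$ and $k^*$. Kolmogorov's inequality, applied to both sequences, gives $\max_{k,k^*}\|\Gamma_k\|=\OP(\sqrt n)$. For $k\in J_n$, the three averages in $S_n$ are therefore within $\OP(n^{-1/2})$ of their expectations. The first claim follows from Taylor's formula.

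Let $t=k/n$ and $\varphi=\varphi(t,k^*/n)$. A direct computation shows
\[\bar B_n(k)-\bar B_n(n)=(1-t)\varphi\,(\tau_1-\tau_2),\qquad \bar B_n^*(k)-\bar B_n(n)=-t\varphi\,(\tau_1-\tau_2).\]
If two points of the segment $[\tau_1,\tau_2]$ differ by $s(\tau_1-\tau_2)$, their images under $H'$ differ by $s(\theta_1-\theta_2)+O(\rho^2)$. Hence
\[Z_n(k,k^*)=\varphi\,(\theta_1-\theta_2)^T(\Gamma_k-t\Gamma_n)+\OP(\rho\sqrt N).\]
The centered partial sums of $N^{-1/2}(\xi_{1,i},\xi_{2,i})$ converge to $(W_1,W_2)$. The map $(W_1,W_2)\mapsto Z^*$ is linear and bounded in the uniform norm. It sends continuous paths to continuous functions, because $W^\lambda(t)-tW^\lambda(1)$ vanishes at $t\in\{0,1\}$. This proves i).

For ii), by symmetry let $j:=k^*-k\ge0$. For $\vartheta=(\vartheta_1,\vartheta_2)$ put
\[F(\vartheta):=\sum_{k<i\le k^*}\log\frac{f(X_i;\vartheta_2)}{f(X_i;\vartheta_1)}=(\vartheta_2-\vartheta_1)^T(\Gamma_{k^*}-\Gamma_k)-j\{D(\theta_1,\vartheta_2)-D(\theta_1,\vartheta_1)\}.\]
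This is the change in log-likelihood when the split moves from $k^*$ to $k$ with $\vartheta$ fixed. In particular, $F(\theta_1,\theta_2)=L_n(k)-L_n(k^*)$. The pair $\vartheta^k:=(H'(B_n(k)),H'(B_n^*(k)))$ maximizes the likelihood for the split $k$, so
\begin{equation}\label{sandwich}
F(\vartheta^{k^*})\le S_n(k)-S_n(k^*)\le F(\vartheta^k).
\end{equation}
Moreover, $\bar B_n(k)=\tau_1$ and $\bar B_n^*(k)=\tau_1+\varphi(\tau_2-\tau_1)$, where $\varphi=1-j/(n-k)\ge\gamma$.

If $j\le w$, then $1-\varphi=O(h^2/N)$. Thus $\vartheta^k$ and $\vartheta^{k^*}$ are within $\OP(\rho N^{-1/2})$ of $(\theta_1,\theta_2)$. By the gradient bound for $D$ and Corollary \ref{cor:windows} iii), both ends of \eqref{sandwich} differ from $F(\theta_1,\theta_2)$ by
\[\OP(N^{-1/2})\big(\rho\|\Gamma_{k^*}-\Gamma_k\|+j\rho^2\big)=\OP(h^2N^{-1/2})=\oP(\eta).\]
For $j>w$, we use that $\|\vartheta_1^k-\theta_1\|=\oP(\rho)$ and that whp $c_0\rho\le\|\vartheta_2^k-\theta_1\|\le C\rho$. Corollary \ref{cor:windows} iii) then gives $F(\vartheta^k)\le(Ch^{-1/2}-c_0)\rho^2j$ whp.
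\end{proof}

Let $\Omega_n$ be the event that \eqref{near} and \eqref{far} hold for all $k,k^*$ and that $|\hat h-h|\le\eta$. It depends only on $\mathbf X$ and $\Pro[\Omega_n]\to1$, so from now on we work on $\Omega_n$. There, every $k\in J_n$ with $S_n(k)\ge S_n(k^*)-2h$ lies within distance $w$ of $k^*$, and hence \eqref{near} applies to it. This includes $k=\hat k_n$.

\begin{The}[Rate of convergence of $\hat k_n$]\label{th:rate}
We have
\[\frac{\rho^2}{h}\max_{k^*\in K_n}|\hat k_n(k^*)-k^*|\to8\quad\text{in probability}.\]
For every $c\in[0,8]$ there are $k_n^*\in\cT_n$ such that $k_n^*/n$ is asymptotically uniform on $[\gamma,1-\gamma]$ and $\rho^2(k_n^*-\hat k_n)/h\to c$ in probability.
\end{The}

\begin{proof}
By \eqref{near}, \eqref{far} and Corollary \ref{cor:windows} ii), whp
\begin{equation}\label{beats}
S_n(k)<S_n(k^*)\quad\text{for all }k^*\in K_n,\ k\in J_n\text{ with }|k-k^*|\ge(h+\sqrt h)/\beta.
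\end{equation}
As $\beta\sim\rho^2/8$, this is the upper bound. The lower bound follows from the second claim, which by a diagonal argument we need only prove for $c<8$.

Choose $s\in(1/2,1)$ with $cs^2<2$, and put $\vartheta=\theta_1+s(\theta_2-\theta_1)$. Let $\sigma=\lfloor ch/\rho^2\rfloor$ and $g=\prod_{i\le\sigma}f(X_{1,i};\vartheta)/f(X_{1,i};\theta_1)$. Under $\Pro^g$, the variable $\log g_U$ has mean $(cs^2/2+o(1))h$ and variance $O(h)$. So the distance in Lemma \ref{lem:plant} tends to zero, and in particular $\Pro^g[\Omega_n]\to1$. We take $k_n^*=\kappa$. It remains to show that $\hat k_n(U+\sigma)-U=\oP(h/\rho^2)$ under $\Pro^g$.

Given $U$, the steps of $L_n$ are independent with variances $O(\rho^2)$. Their means are asymptotic to $\rho^2/2$ up to time $U$, to $(1/2-s)\rho^2$ on $(U,U+\sigma]$, and to $-\rho^2/2$ afterwards. By \eqref{near}, $L_n(\hat k_n)\ge L_n(U)-2\eta$. Applying \eqref{HR} on both sides of $U$ gives $\hat k_n-U=\OP(\rho^{-2})$.
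\end{proof}

\begin{Rmk}
The estimator in \cite{M22} maximizes over all $k$. It either equals $\hat k_n$ or has error at least $\gamma n/2$. So Theorem \ref{th:rate} contradicts Theorems 4.10 and 4.12 of \cite{M22}. The proof of the former treats the drift at distance of order $\rho^{-2}$ from $k^*$ as being of order $N$, whereas it is of order $1$. The proof of the latter uses a weak limit for deterministic locations at a random one. For $c>0$, any interval $\hat k_n\pm\OP(\rho^{-2})$ covers the above $k_n^*$ with probability tending to zero.
\end{Rmk}

We next ask how well any estimator can do. For $\mathcal K\in\{\cT_n,\cA_n\}$ and $r\in\N$, let
\[\pi_n(\mathcal K,r):=\sup_{\tilde k}\inf_{k^*\in\mathcal K}\Pro[|\tilde k-k^*|\le r],\]
where the estimators $\tilde k$ may use $\theta_1$ and $\theta_2$. Conditioning on $\zeta_0$ shows that the infimum is unchanged if $k^*$ is required to be a function of $\mathbf X$ alone.

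We define two estimators that do not use the parameters. The first is
\[\tilde k_n^{\cT}:=\bar k_n-\lfloor\hat h/\hat\rho^2\rfloor,\qquad\bar k_n:=\max\{k\in J_n:S_n(\hat k_n)-S_n(k)\le\hat h+\log\hat h\}.\]
In effect $\bar k_n$ is a CUSUM alarm time, from which we subtract half the typical delay. The second estimator, $\tilde k_n^{\cA}$, is the rounded midpoint of the smallest and largest elements of
\[\mathcal D_n:=\big\{k\in J_n:S_n(k)>S_n(k')\text{ for all }k'\in J_n\text{ with }|k'-k|\ge(\hat h+2\hat h^{1/2})/\hat\beta\big\}.\]
It follows the Le Cam--Birg\'e principle of estimation by pairwise tests (cf.\ \cite{B06}).

\begin{The}[Minimax localization]\label{th:minimax}\leavevmode
\begin{enumerate}
\item[i)] For all $k_n^*\in\cT_n$ we have $|\tilde k_n^{\cT}-k_n^*|\le(1+\oP(1))h/\rho^2$. For all $k_n^*\in\cA_n$ we have $|\tilde k_n^{\cA}-k_n^*|\le(4+\oP(1))h/\rho^2$.
\item[ii)] If $\rho^2r_n/h\to c\in(0,\infty)$, then
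\[\pi_n(\cT_n,r_n)\to\frac1{\lceil1/c\rceil}\quad\text{if }\tfrac1c\notin\N,\qquad\pi_n(\cA_n,r_n)\to\frac1{\lceil4/c\rceil}\quad\text{if }\tfrac4c\notin\N.\]
\item[iii)] If $m\ge1$ is an integer and $(m\rho^2r_n-h)/\sqrt{2h}\to z\in\R$, then
\[\pi_n(\cT_n,r_n)\to\frac1{m+1-\Phi(z)}.\]
\end{enumerate}
\end{The}

By Lemma \ref{lem:passage}, the detection delay $\nu(h)$ spans $m$ or $m+1$ windows of length $2r_n+1$, with limiting probabilities $\Phi(z)$ and $1-\Phi(z)$. The denominator in iii) is the mean of this distribution.

\begin{proof}
Write $r=r_n$ and $\ell:=2r+1$.

\emph{Arbitrary change points, attainability.} By \eqref{beats} and \eqref{plugin}, whp $k^*\in\mathcal D_n$ for all $k^*\in K_n$. Of two points, each cannot have a strictly larger value of $S_n$ than the other. So the diameter of $\mathcal D_n$ is less than $(\hat h+2\hat h^{1/2})/\hat\beta=(8+\oP(1))h/\rho^2$. This proves the second claim in i). If $4/c\notin\N$, then whp $\lceil4/c\rceil$ windows of length $\ell$ cover $\mathcal D_n$. The center of a uniformly chosen one is within $r$ of $k^*$ with probability at least $1/\lceil4/c\rceil-o(1)$.

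\emph{Arbitrary change points, impossibility.} Let $m:=\lceil4/c\rceil-1<4/c$. For $j=0,\dots,m$, take $\sigma=m\ell$ and
\[g=\prod_{i\le j\ell}\frac{f(X_{1,i};\bar\theta)}{f(X_{1,i};\theta_1)}\prod_{j\ell<i\le m\ell}\frac{f(X_{2,i};\bar\theta)}{f(X_{2,i};\theta_2)}.\]
Under $\Pro^g$, the variable $\log g_U$ has mean $(mc/4+o(1))h$ and variance $O(h)$. Let $\kappa_j$ be given by Lemma \ref{lem:plant}, and put $k_j^*:=\kappa_j-(m-j)\ell\in\cA_n$. Then $(k_j^*,X^{k_j^*})$ is within $o(1)$ in total variation of $(U+j\ell,X')$. Here, given $U$, the sample $X'$ has independent entries with parameter $\theta_1$ up to $U$, parameter $\bar\theta$ on $(U,U+m\ell]$, and parameter $\theta_2$ afterwards. The law of $(U,X')$ does not depend on $j$, and the $m+1$ events $\{|\tilde k(X')-U-j\ell|\le r\}$ are disjoint. Hence $\pi_n(\cA_n,r)\le1/(m+1)+o(1)$.

\emph{Stopping times, impossibility.} In the setting of iii), put $q:=1-\Phi(z)$, $x:=h-4\log h$ and $q_j:=\Pro[Y_{j\ell}\le x]$. The central limit theorem gives $q_j\to1$ for $j<m$ and $q_m\to q$. For $j=0,\dots,m$, let $\kappa_j$ be given by Lemma \ref{lem:plant} for
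\[\sigma=j\ell,\qquad g=q_j^{-1}e^{y_{j\ell}}\1_{\{y_{j\ell}\le x\}}.\]
Here $\log g\le h-3\log h$. By \eqref{swap}, uniformly over all estimators,
\[q_j\,\Pro[|\tilde k(X^{\kappa_j})-\kappa_j|\le r]=\Pro[|\tilde k(X^U)-U-j\ell|\le r,\ Y_{j\ell}\le x]+o(1).\]
The events on the right are disjoint. Summing over $j$ gives $(m+q)\pi_n(\cT_n,r)\le1+o(1)$.

\emph{Stopping times, attainability.} Take any sequence $k^*=k_n^*\in\cT_n$, and put
\[R:=\bar k_n-k^*,\qquad Q:=\max_{0\le i\le w}\{L_n(k^*-i)-L_n(k^*)\}\ge0.\]
The variable $Q$ is $\F_{k^*}$-measurable, and so independent of $Y$. By \eqref{near} and \eqref{ville},
\begin{equation}\label{height}
Q-\eta\le S_n(\hat k_n)-S_n(k^*)\le Q+\OP(1).
\end{equation}
Corollary \ref{cor:windows} i) gives $Q\le h+\OP(1)$, so $R\ge0$ whp. Applying \eqref{near} at $\bar k_n$, we find that whp
\begin{equation}\label{delay}
0\le R\le\bar\nu(h+2\log h-Q).
\end{equation}
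By Lemma \ref{lem:passage}, the right-hand side is at most $(2+\oP(1))h/\rho^2$. This proves the first claim in i).

In the setting of iii), let $s:=1/(m+q)$. Let $\zeta$ be an independent variable that takes each of the values $0,\ell,\dots,(m-1)\ell$ with probability $s$, and the value $m\ell-r$ with probability $qs$. The estimator $\bar k_n-r-\zeta$ succeeds exactly if $\zeta\le R\le\zeta+2r$. Its probability of success is therefore
\begin{equation}\label{success}
s\,\Pro[0\le R<m\ell]+qs\,\Pro[|R-m\ell|\le r].
\end{equation}
Let $\epsilon:=1/(4m)$ and $E:=\{Q\le\epsilon h\}$. On $E^c$, \eqref{delay} gives $0\le R<m\ell$ up to an event of probability $o(1)$. The event $\{\bar\nu(h+2\log h)<m\ell\}$ is independent of $E$, and its probability tends to $1-q$. Hence
\[\Pro[0\le R<m\ell]\ge\Pro[E^c]+(1-q)\Pro[E]-o(1).\]
Next, $R\le m\ell+r$ whp by \eqref{delay}, and $Y_{m\ell-r}/h\to1-2\epsilon$ in probability. On $E$, \eqref{height} and \eqref{near} thus give
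\[S_n(\hat k_n)-S_n(k^*+m\ell-r)\le(1-\epsilon+\oP(1))h,\]
and so $R\ge m\ell-r$ up to an event of probability $o(1)$. Therefore $\Pro[|R-m\ell|\le r]\ge\Pro[E]-o(1)$. It follows that \eqref{success} is at least $s-o(1)$, which proves iii).

Finally, $\pi_n$ is monotone in $r$. The first claim in ii) follows from iii) by taking $m=\lceil1/c\rceil$ with $z\to\infty$ and, if $c<1$, $m=\lceil1/c\rceil-1$ with $z\to-\infty$.
\end{proof}

We now determine how much of \eqref{classical} survives when the system needs time to react. For an integer $0\le b\le\gamma n$, let $\cT_n(b)$ be the class of $k^*\in\cA_n$ for which $k^*-b$ is a stopping time.

\begin{The}[Limit distribution of $\hat k_n$ under a reaction lag]\label{th:lag}
If $(b_nD(\theta_1,\theta_2)-h)/\sqrt{2h}\to z\in[-\infty,\infty]$, then
\[\sup_{k^*\in\cT_n(b_n)}\ \sup_{x\in\R}\big|\Pro[\rho^2(\hat k_n-k^*)\le x]-\Pro[V\le x]\big|\to1-\Phi(z).\]
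In particular, \eqref{classical} holds uniformly over $\cT_n(b_n)$ if and only if $z=\infty$.
\end{The}

The proof is postponed to the end of the section. Without such a lag, confidence statements have to be widened. For $\alpha\in(0,1)$, define
\begin{align*}
\mathcal C_n&:=\{k\in J_n:S_n(\hat k_n)-S_n(k)\le\hat h+\log(1/\alpha)\},\\
\mathcal I_n&:=[\hat k_n-\log(2/\alpha)/\hat\beta,\ \max\mathcal C_n].
\end{align*}
The set $\mathcal C_n$ is a likelihood ratio set as in \cite{S88}, with the threshold raised by about $h$.

\begin{The}[Optimal confidence intervals]\label{th:ci}\leavevmode
\begin{enumerate}
\item[i)] Both $\inf_{k^*\in\cA_n}\Pro[k^*\in\mathcal C_n]$ and $\inf_{k^*\in\cT_n}\Pro[k^*\in\mathcal I_n]$ are at least $1-\alpha-o(1)$.
\item[ii)] Let the change occur at the exogenous time $U$, and let $a_n\to\infty$ arbitrarily slowly. Then whp
\[\mathcal I_n\subset[U-a_n/\rho^2,\ U+\nu(h)+a_n/\rho^2].\]
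Conversely, any interval $\mathcal I_n'$ with $\inf_{k^*\in\cT_n}\Pro[k^*\in\mathcal I_n']\ge1-\alpha-o(1)$, even one that uses $\theta_1$ and $\theta_2$, satisfies
\[\Pro\big[\mathcal I_n'(X^U)\supset[U,\ U+\nu(h)-a_n/\rho^2]\big]\ge1-2\alpha-o(1).\]
\end{enumerate}
\end{The}

\begin{proof}
i) If $k^*\notin\mathcal C_n$, then $L_n(\hat k_n)-L_n(k^*)\ge h+\log(1/\alpha)-2\eta$. By Corollary \ref{cor:windows} i), this happens together with $\hat k_n<k^*$ with probability at most $\alpha/2+o(1)$, and likewise together with $\hat k_n>k^*$. This proves the claim for $\mathcal C_n$. Since $\hat k_n\in\mathcal C_n$, it also gives $\Pro[k^*>\max\mathcal C_n]\le\alpha/2+o(1)$.

Now let $k^*\in\cT_n$. If $k^*$ lies to the left of $\mathcal I_n$, then $Y_j\le\eta$ for some $j>\log(2/\alpha)/\hat\beta$. By \eqref{mid}, $e^{j\beta-Y_j/2}$ is a martingale with mean one. The maximal inequality and \eqref{plugin} bound the probability of this event by $\alpha/2+o(1)$.

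ii) We may assume $a_n\le h$. Put $a:=a_n/3$. By \eqref{near} and \eqref{HR}, $\hat k_n-U=\OP(\rho^{-2})$. By \eqref{near}, $\max\mathcal C_n\le U+\bar\nu(h+a)$. Lemma \ref{lem:passage} now gives the first inclusion. For the converse, apply the coverage assumption to $U\in\cT_n$ and to the stopping time of Proposition \ref{prop:imitate}. It follows that $\mathcal I_n'(X^U)$ contains each of $U$ and $U+\nu(h-a)$ with probability at least $1-\alpha-o(1)$. By Lemma \ref{lem:passage}, $\nu(h-a)\ge\nu(h)-a_n/\rho^2$ whp.
\end{proof}

The remaining proofs use the argmax theorem \cite[Theorem 3.2.2]{VW96} in the following form. If processes on $\R$ converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer, then any tight sequence of their maximizers converges weakly to that maximizer.

\begin{proof}[Proof of Theorem \ref{th:lag}]
The classes $\cT_n(b)$ decrease in $b$, so it suffices to treat finite $z$. Then $b=b_n\sim2h/\rho^2$. Take any sequence $k^*\in\cT_n(b)$ and put $k_0:=k^*-b$. The pairs after $k_0$ are iid and independent of $\F_{k_0}$. Hence $G:=L_n(k^*)-L_n(k_0)$ satisfies
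\begin{equation}\label{gain}
(G-h)/\sqrt{2h}\Rightarrow\mathcal N(z,1).
\end{equation}
Let $\check k$ be the smallest maximizer of $S_n$ on $J_n\cap[k_0,\infty)$. By \eqref{near} and Donsker's theorem, $S_n(k^*+\lfloor u/\rho^2\rfloor)-S_n(k^*)$ converges to $W(u)-|u|/2$ on compact sets. By \eqref{near} and \eqref{HR}, $\rho^2(\check k-k^*)$ is tight. Thus
\[\rho^2(\check k-k^*)\Rightarrow V,\qquad S_n(\check k)-S_n(k^*)=\OP(1).\]
If $\hat k_n\neq\check k$, then $\hat k_n<k_0$. In that case \eqref{near} and Corollary \ref{cor:windows} i) give
\[G\le L_n(\hat k_n)-L_n(k_0)+\eta\le h+\OP(1).\]
So $\Pro[\hat k_n\ne\check k]\le1-\Phi(z)+o(1)$ by \eqref{gain}. Since $V$ has a continuous distribution function, the upper bound follows.

For the lower bound, let $k_0$ be the stopping time of Proposition \ref{prop:imitate} with $a=\log h$. Then $k^*:=k_0+b\in\cT_n(b)$. By that proposition and Lemma \ref{lem:passage}, whp there is $i\le3h/\rho^2$ with $L_n(k_0-i)-L_n(k_0)>h-\log h$. This event involves only observations up to $k_0$, so it is unaffected by the lag. By \eqref{gain}, $G\le h-2\log h$ with probability tending to $1-\Phi(z)$. When both events occur, \eqref{near} gives $S_n(k_0-i)-S_n(k^*)\ge\log h-\eta$, which whp exceeds $S_n(\check k)-S_n(k^*)$. Hence $\rho^2(\hat k_n-k^*)<-\rho^2b$ with probability at least $1-\Phi(z)-o(1)$, while $\Pro[V\le-\rho^2b]\to0$.
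\end{proof}

\section{Case study: a change triggered by a first passage}

In the simulations of \cite{M22}, the change occurs when a partial sum process falls below a barrier. We compute the limit law for this design. Fix $\mu,x_0\in\R$ and $v\in\R^d$ with $v^T\Sigma v=1$, and let $k_-:=\min K_n$ and $k_+:=\max K_n$. For $u\ge0$ put
\[M_k:=\sum_{i\le k}\big(v^T(T(X_{1,i})-\tau_1)+\mu n^{-1/2}\big),\qquad s_u:=\inf\{k\ge k_-:M_k<x_0\sqrt n+u/\rho\}.\]
The change point is $k_n^*:=s_0\wedge k_+\in\cT_n$. Let $E_n:=\{k_-<s_0<k_+\}$ be the event that it is caused by a crossing. By Donsker's theorem, $\Pro[E_n]\to p$ for some $p\in(0,1)$.

Let $W_1,W_2$ be standard Brownian motions and $\mathcal R$ a three-dimensional Bessel process started at zero, all independent. For $\psi\in[-1,1]$, let $V_\psi$ be the maximizer of
\[\hat W_\psi(u):=\begin{cases}\psi\,\mathcal R(|u|)+\sqrt{1-\psi^2}\,W_1(|u|)-|u|/2,&u<0,\\ W_2(u)-u/2,&u\ge0.\end{cases}\]
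This maximizer is almost surely unique. Indeed, both halves tend to $-\infty$. The maximum of the right half is attained once, is standard exponential, and is independent of the left half. On compact intervals away from zero, the left half is a Brownian motion with a continuous adapted drift. The law of its increments is thus absolutely continuous with respect to Wiener measure, so it cannot attain its maximum twice there. Note that $V_0$ has the law of $V$.

\begin{The}[Limit distribution of $\hat k_n$ at a first passage time]\label{th:bessel}
Assume in addition that $\rho\log n\to0$ and $v^T\Sigma(\theta_1-\theta_2)/\rho\to\psi$. Then $\rho^2(\hat k_n-k_n^*)$ converges weakly to $V_\psi$ conditionally on $E_n$, and to $V$ conditionally on $E_n^c$. Moreover,
\[\Pro[V_{-1}<0]=0,\qquad\Pro[V_0<0]=\frac12,\qquad\Pro[V_1<0]=1-\frac{\pi^2}{\sinh^2\pi}\approx0.926.\]
\end{The}

\begin{proof}
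The steps of $M$ have uniformly bounded exponential moments. So the largest of the first $n$ steps, in absolute value, is $\OP(\log n)=\oP(1/\rho)$. Since $h/\rho=o(\sqrt n)$, whp neither $M_{k_-}$ nor $\min_{k_-\le k<k_+}M_k$ is within $9h/\rho$ of $x_0\sqrt n$. Outside one event of probability $o(1)$, the event $E_n$ therefore coincides, for all $0\le u\le9h$, with
\[E_{n,u}:=\{k_-<s_u<k_+,\ M_{s_u}\ge x_0\sqrt n+(u-1)/\rho\}\in\F_{s_u}.\]

\emph{Tightness on $E_n$:} To the right of $k_n^*$, use \eqref{near} and \eqref{HR}. To the left, Theorem \ref{th:rate} gives $\rho^2(k_n^*-\hat k_n)\le9h$ whp. Let $2\le u\le9h$ and $m:=\lceil u^4/\rho^2\rceil$. If $E_n$ holds and $u<\rho^2(k_n^*-\hat k_n)\le2u$, then by \eqref{near} one of the following occurs:
\begin{enumerate}
\item[a)] $s_0-s_u\le2u/\rho^2$;
\item[b)] $s_0-s_u>m$;
\item[c)] some window $I\subset(s_u,s_u+m]$ with $|I|\ge u/\rho^2$ has $\sum_I\xi_{1,i}\le1$.
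\end{enumerate}
We bound their probabilities given $\F_{s_u}$, on $E_{n,u}$. The drift of $M$ over $m$ steps is $O(h^4N^{-1/2}/\rho)=o(1/\rho)$. Kolmogorov's inequality thus bounds the probability of a) by $C/u$. Lemma \ref{lem:scan} and \eqref{mid} bound that of c) by $Cu^4e^{-u/9}$.

For b), let $(G_j)$ be the centered walk of $M$ restarted at $s_u$, and let $x:=2u/\rho$. Then b) implies $F:=\{\min_{j\le m}G_j\ge-x\}$. Optional stopping at the first passage below $-x$ gives
\[\E[(x+G_m)\1_F]\le x+\E\big[\max_{j\le m}|G_j-G_{j-1}|\big]\le x+Cm^{1/4}.\]
Both $G_m^+$ and $\1_F$ are increasing functions of the independent steps. By Harris' inequality, the left-hand side is at least $\E[G_m^+]\,\Pro[F]\ge c_0\sqrt m\,\Pro[F]$. Hence $\Pro[F]\le C/u$. Summing over $u=u_0,2u_0,4u_0,\dots$ yields
\[\Pro[E_n,\ \rho^2(k_n^*-\hat k_n)>u_0]\le C/u_0+o(1).\]

\emph{Local convergence on $E_n$:} Fix $u>0$. Conditionally on $E_{n,u}$, Donsker's theorem gives
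\[\Big(\rho(M_{s_u+\lfloor t/\rho^2\rfloor}-x_0\sqrt n),\ \sum_{i\le t/\rho^2}\xi_{1,s_u+i}\Big)\Rightarrow\Big(u+B(t),\ \psi B(t)+\sqrt{1-\psi^2}B'(t)+\frac t2\Big)\]
for independent Brownian motions $B,B'$. The passage time $t_u$ of $u+B$ below zero is an almost surely continuous functional of the path. So $\rho^2(s_0-s_u)\Rightarrow t_u$ jointly with the above. By Williams' time reversal theorem \cite{W74}, $(u+B(t_u-t))_{t\le t_u}$ has the law of $\mathcal R$ run until its last visit to $u$. The reversed increments of $B'$ form an independent Brownian motion. As $u\to\infty$ we have $t_u\to\infty$ in probability. Hence, given $E_n$,
\[L_n(k_n^*-\lfloor t/\rho^2\rfloor)-L_n(k_n^*)\Rightarrow\hat W_\psi(-t)\]
on compact subsets of $[0,\infty)$. The walk $-Y$ is independent of $\F_{k_n^*}$ and yields the right half of $\hat W_\psi$. Now \eqref{near} and the argmax theorem prove the first claim.

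\emph{The event $E_n^c$:} Here $k_n^*$ is one of the deterministic points $k_\pm$, so tightness follows from \eqref{near} and \eqref{HR}. For fixed $u$, deleting the steps within distance $u/\rho^2$ of $k_\pm$ changes $M/\sqrt n$ uniformly by $\oP(1)$. This changes the events $\{k_n^*=k_\pm\}$ only with probability $o(1)$. They are thus asymptotically independent of the local processes at $k_\pm$, and the conditional limit is $V$.

\emph{The probabilities:} For $\psi=-1$ the left half is negative, and for $\psi=0$ we use symmetry. Let $\psi=1$. The process $(1-t)\mathcal R(t/(1-t))$, $0\le t<1$, is a normalized Brownian excursion. By \cite{C76}, its maximum exceeds $y$ with probability $2\sum_{k\ge1}(4k^2y^2-1)e^{-2k^2y^2}$. Scaling time by $2x$ gives
\[\Pro\Big[\sup_{u\ge0}\big(\mathcal R(u)-\tfrac u2\big)>x\Big]=\Pro\Big[\sup_{u\ge0}\frac{\mathcal R(u)}{1+u}>\sqrt{x/2}\Big]=2\sum_{k\ge1}(2k^2x-1)e^{-k^2x}.\]
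We integrate against the density $e^{-x}$ of the maximum of the right half. With $\mathrm i=\sqrt{-1}$, this gives
\[\Pro[V_1<0]=2\sum_{k\ge1}\frac{k^2-1}{(k^2+1)^2}=1+\sum_{k\in\mathbb Z}\frac1{(k+\mathrm i)^2}=1-\frac{\pi^2}{\sinh^2\pi}.\qedhere\]
\end{proof}

\noindent\textbf{Changes in the mean and in the volatility:} Take normal observations and let $M$ be their partial sum, as in \cite[Section 5]{M22}. A change in the volatility has $\psi=0$, so the classical law holds, in agreement with the experiment reported there. A fall in the mean has $\psi=1$. Given a crossing, the estimator then precedes the change with limiting probability about $0.926$ instead of $1/2$, so \eqref{classical} fails for this design.

\medskip\noindent\textbf{Conclusion:} When nothing is known about the rule that triggers a change, dating it in retrospect is, to first order, as hard as detecting it sequentially. An uncertainty of $2\rho^{-2}\log N$ observations remains, however much data follows. Classical inference is recovered under a sufficiently long reaction lag, or under a barrier trigger that is uncorrelated with the change. All results here concern shrinking changes in the middle of the sample. We have not determined $\lim\pi_n(\cA_n,r_n)$ at the jump points $4/c\in\N$.

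\begin{thebibliography}{99}
\bibitem{BM25} M. Baron and S. V. Malov. Practical properties of the CUSUM process. arXiv:2502.09185, 2025.
\bibitem{B06} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.
\bibitem{C76} K. L. Chung. Excursions in Brownian motion. \emph{Ark. Mat.}, 14:155--177, 1976.
\bibitem{CH97} M. Cs\"org\H{o} and L. Horv\'ath. \emph{Limit Theorems in Change-Point Analysis}. Wiley, 1997.
\bibitem{ER70} P. Erd\H{o}s and A. R\'enyi. On a new law of large numbers. \emph{J. Analyse Math.}, 23:103--111, 1970.
\bibitem{HV93} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39:752--772, 1993.
\bibitem{H70} D. V. Hinkley. Inference about the change-point in a sequence of random variables. \emph{Biometrika}, 57:1--17, 1970.
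\bibitem{HP05} A. E. Holroyd and Y. Peres. Extra heads and invariant allocations. \emph{Ann. Probab.}, 33:31--52, 2005.
\bibitem{HR26} R. Hore and A. Ramdas. Conformal changepoint localization. arXiv:2602.06267, 2026.
\bibitem{LY21} M. Li and Y. Yu. Adversarially robust change point detection. arXiv:2105.10417, 2021.
\bibitem{L70} G. Lorden. On excess over the boundary. \emph{Ann. Math. Statist.}, 41:520--527, 1970.
\bibitem{L71} G. Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42:1897--1908, 1971.
\bibitem{M22} C. Milbradt. Parametric change point detection with random occurrence of the change point. arXiv:2207.02538, 2022.
\bibitem{M08} G. V. Moustakides. Sequential change detection revisited. \emph{Ann. Statist.}, 36:787--807, 2008.
\bibitem{P54} E. S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.
\bibitem{R90} Y. Ritov. Decision theoretic optimality of the CUSUM procedure. \emph{Ann. Statist.}, 18:1464--1469, 1990.
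\bibitem{SR25} A. Saha and A. Ramdas. Post-detection inference for sequential changepoint localization. arXiv:2502.06096, 2025.
\bibitem{S88} D. Siegmund. Confidence sets in change-point problems. \emph{Internat. Statist. Rev.}, 56:31--48, 1988.
\bibitem{VW96} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{V23} N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.}, 51, 2023. arXiv:2010.11470.
\bibitem{W74} D. Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. \emph{Proc. London Math. Soc.}, 28:738--768, 1974.
\end{thebibliography}

\end{document}
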